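\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\argmin}{\operatorname*{arg\,min}}
\DeclareMathOperator{\IF}{IF}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\hIF}{\widehat{\mathsf{IF}}}
\newcommand{\E}{\mathbb E}
\newcommand{\bB}{\boldsymbol{\mathsf B}}
\newcommand{\bM}{\boldsymbol{\mathsf M}}

\title{Regret of Influence-Function Mirror Ascent\\ via a One-Coordinate Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the regret bounds of Carrasco and Cholaquidis for bandits with a concave statistical utility. The algorithm, the assumptions and the constants are theirs.

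Their gradient estimator moves every weight, but up to a factor that cancels on normalization it moves only the weight of the arm just played. The curvature of the entropy is therefore needed in a single coordinate, where it amounts to the inequality $1/b\geqslant 1$ on $(0,1]$. The proof uses neither Pinsker's inequality nor Hoeffding's lemma, and the projection needs no separate analysis. As a complement, we bound the cumulative bias of the plug-in estimator by counting pulls, without a concentration inequality.
\end{abstract}

\section{Introduction}

In some bandit problems the learner is judged by a feature of the reward distribution other than its mean, such as its variance or its distance to a target law; see \cite{Cassel2023}. The best strategy may then mix several arms, and the task is to learn the proportions. Carrasco and Cholaquidis \cite{CC2026} treat utilities that are concave in these proportions. They estimate the gradient through the influence function of the utility and run entropic mirror ascent on a truncated simplex. Their main result \cite[Theorems 1 and 2]{CC2026} bounds the expected regret by an optimization term plus the accumulated bias of the gradient estimates. For step sizes proportional to $1/\sqrt t$, the optimization term has order $\sqrt T$.

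In this note we prove that result from the definitions. The argument consists of one deterministic lemma, a telescoping sum and one conditional expectation.

The substantial step in any such proof is to bound the error made in one update, and there are two standard ways to do it. The mirror-descent proof \cite{BeckTeboulle2003,Orabona2019}, which \cite{CC2026} follows, combines Pinsker's inequality with the duality of $\ell^1$ and $\ell^\infty$. The exponential-weights proof, the shortest earlier route that we know, combines the Pythagorean inequality for relative entropy with Hoeffding's lemma; see \cite{HerbsterWarmuth2001}, \cite[Lemma 1]{Hoeven2018} and \cite[Section 2.2]{CBL2006}. Pinsker's inequality and Hoeffding's lemma play the same role in these proofs. They allow a gradient to be measured by its largest coordinate, which can be much smaller than its Euclidean norm.

Our observation is that the present theorem needs neither. The estimator of \cite{CC2026} is a constant vector, which has no effect on the update, plus a vector with only one nonzero coordinate. For such a vector the two norms agree. A scalar Taylor bound then suffices, and it gives exactly the constant stated in \cite{CC2026}. We also apply the optimality condition directly to the projected iterate, so that no Pythagorean inequality is required. Finally, the importance weight cancels against the sampling probability in a single line. This replaces the softmax chain rule, the logit estimators and the noise--bias decomposition of \cite{CC2026}.

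The ingredients that remain are classical. Writing a mirror step as a minimization and using its first-order condition follows Beck and Teboulle \cite{BeckTeboulle2003}. Our Lemma~\ref{lem:step} is a special case of the usual mirror-descent inequality; the point is that this case is elementary and is enough. Decreasing step sizes are summed as in Zinkevich \cite{Zinkevich2003}. The one-coordinate importance-weighted estimator is that of Exp3 \cite{Auer2002}. Shifting an estimator by a constant and expanding the regularizer coordinate by coordinate are familiar from local-norm analyses of bandit algorithms \cite{LS2020,Orabona2019,ZimmertSeldin2021}. Those analyses go on to locate the intermediate point of the Taylor expansion, whereas we only use that it is at most $1$. Mirror descent with biased gradients is studied, for instance, in \cite{Hu2016}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:algorithm} states the algorithm and proves the one-step lemma, and Section~\ref{sec:regret} deduces the regret bounds. Section~\ref{sec:bias}, which is not needed for those bounds, treats the bias of the plug-in estimator. Section~\ref{sec:conclusion} closes with some comments.

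\subsection{Notation}

Random quantities are set in sans serif type. We write $\Delta$ for the probability simplex in $\mathbb R^K$, $\mathring\Delta$ for the set of its points with positive coordinates, and $\mathbf 1=(1,\dots,1)$. For a fixed $\gamma\in(0,1/K)$ let
\[
\Delta_\gamma=\{w\in\Delta: \min_k w_k\geqslant\gamma\},\qquad
\KL(u\|w)=\sum_{k=1}^K u_k\log\frac{u_k}{w_k},\qquad
D_{\max}=\sup_{u,w\in\Delta_\gamma}\KL(u\|w).
\]
On $\Delta_\gamma$ every ratio $u_k/w_k$ is at most $1/\gamma-(K-1)$, so $D_{\max}\leqslant\log(1/\gamma-(K-1))$.

\section{Bandits with a concave statistical utility}\label{sec:model}

This section and the statement of Algorithm~\ref{alg:ascent} reproduce the setting of \cite{CC2026}.

\subsection{Sampling model and utility}

There are $K$ arms, with reward laws $P^1,\dots,P^K$ on $\mathbb R$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by the actions and rewards of the first $t$ rounds. In round $t$ the learner holds an $\mathcal F_{t-1}$-measurable point $\mathsf w_t\in\Delta$. Given $\mathcal F_{t-1}$, the action $\mathsf A_t$ has law $\mathsf w_t$. Given $\mathcal F_{t-1}$ and $\mathsf A_t$, the reward $\mathsf R_t$ has law $P^{\mathsf A_t}$. A real-valued statistical functional $\mathfrak U$ assigns to each $w\in\Delta$ the utility
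\[
U(w)=\mathfrak U(P^w),\qquad P^w=\sum_{k=1}^K w_kP^k .
\]

\begin{assumption}\label{ass:if}
For each $w\in\mathring\Delta$ there is a function $\IF[P^w]$, integrable with mean zero under $P^w$, such that for all $\mathbf v\in\mathbb R^K$ with $\langle\mathbf 1,\mathbf v\rangle=0$,
\[
\frac{d}{d\epsilon}U(w+\epsilon\mathbf v)\Big|_{\epsilon=0}=\langle\mathbf g(w),\mathbf v\rangle,
\qquad\text{where}\quad (\mathbf g(w))_k=\int\IF[P^w]\,dP^k .
\]
\end{assumption}

\begin{assumption}\label{ass:concave}
$U$ is concave on $\Delta$.
\end{assumption}

A concave function lies below its tangents, so
\begin{equation}\label{eq:tangent}
U(u)-U(w)\leqslant\langle\mathbf g(w),u-w\rangle,\qquad u,w\in\Delta_\gamma .
\end{equation}
It is also continuous on $\mathring\Delta$, and hence attains a maximum $U^\star_\gamma$ on $\Delta_\gamma$. The regret is
\[
\mathsf{Reg}_\gamma(T)=\sum_{t=1}^T\big(U^\star_\gamma-U(\mathsf w_t)\big).
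\]

\subsection{Estimated influence functions}

In round $t$ the learner uses an estimate $\hIF_{t-1}$ of the unknown function $\IF[P^{\mathsf w_t}]$. This can be any $\mathcal F_{t-1}\otimes\mathcal B(\mathbb R)$-measurable random function that is integrable under each $P^k$. Its vector of arm means $\bM_t$ and its bias vector $\bB_t$ are defined by
\begin{equation}\label{eq:bias}
\mathsf M_{t,k}=\int\hIF_{t-1}\,dP^k,\qquad
\bB_t=\bM_t-\langle\mathsf w_t,\bM_t\rangle\mathbf 1-\mathbf g(\mathsf w_t).
\end{equation}

\section{The ascent algorithm in one coordinate}\label{sec:algorithm}

Algorithm~\ref{alg:ascent} reweights the arms multiplicatively and then projects onto $\Delta_\gamma$.

\begin{algorithm}[ht]
\caption{Influence-function mirror ascent \cite{CC2026}}\label{alg:ascent}
\begin{algorithmic}[1]
\Require step sizes $\eta_t>0$, initial point $\mathsf w_1\in\Delta_\gamma$
\For{$t=1,2,\dots$}
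\State Play $\mathsf A_t\sim\mathsf w_t$ and receive $\mathsf R_t$
\State $\widehat{\mathsf G}_{t,k}\gets\big(\mathds 1_{\{\mathsf A_t=k\}}/\mathsf w_{t,k}-1\big)\,\hIF_{t-1}(\mathsf R_t)$ for each $k$
\State Define $\bar{\mathsf w}_{t+1}\in\Delta$ by $\bar{\mathsf w}_{t+1,k}\propto\mathsf w_{t,k}\exp(\eta_t\widehat{\mathsf G}_{t,k})$
\State $\mathsf w_{t+1}\gets\argmin_{z\in\Delta_\gamma}\KL(z\|\bar{\mathsf w}_{t+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

Introduce the scalar
\[
\mathsf X_t=\hIF_{t-1}(\mathsf R_t)/\mathsf w_{t,\mathsf A_t}.
\]
Up to a term that does not depend on $k$, we have that $\log\bar{\mathsf w}_{t+1,k}$ equals $\log\mathsf w_{t,k}+\eta_t\mathsf X_t\mathds 1_{\{\mathsf A_t=k\}}$. Substituting this in the last line of the algorithm gives
\begin{equation}\label{eq:update}
\mathsf w_{t+1}=\argmin_{z\in\Delta_\gamma}\big\{\KL(z\|\mathsf w_t)-\eta_t\mathsf X_t\,z_{\mathsf A_t}\big\}.
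\end{equation}

Only one coordinate of $z$ appears in the linear term, so a crude lower bound on $\KL$ will do. For $b,c\in(0,1]$ we have $b\log(b/c)-b+c\geqslant\frac12(b-c)^2$. Indeed, as a function of $b$, the left side vanishes together with its derivative at $c$, and its second derivative is $1/b\geqslant1$. Summing over coordinates,
\begin{equation}\label{eq:taylor}
\KL(v\|w)\geqslant\frac12\sum_{k=1}^K(v_k-w_k)^2,\qquad v,w\in\Delta_\gamma .
\end{equation}

\begin{lemma}\label{lem:step}
Let $w\in\Delta_\gamma$, $a\in\{1,\dots,K\}$ and $x\in\mathbb R$, and let $v$ minimize $z\mapsto\KL(z\|w)-xz_a$ over $\Delta_\gamma$. Then, for every $u\in\Delta_\gamma$,
\[
\KL(u\|w)-\KL(u\|v)\geqslant x(u_a-w_a)-\frac{x^2}{2}.
\]
\end{lemma}

\begin{proof}
The segment from $v$ to $u$ lies in $\Delta_\gamma$, so the derivative of the objective at $v$ in the direction $u-v$ is nonnegative. Since $\sum_k(u_k-v_k)=0$, this reads $\sum_k(u_k-v_k)\log(v_k/w_k)\geqslant x(u_a-v_a)$. Using this, then the term $k=a$ of \eqref{eq:taylor}, and finally $(v_a-w_a-x)^2\geqslant0$, we get
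\begin{align*}
\KL(u\|w)-\KL(u\|v)=\sum_{k=1}^K u_k\log\frac{v_k}{w_k}
&\geqslant x(u_a-v_a)+\KL(v\|w)\\
&\geqslant x(u_a-v_a)+\tfrac12(v_a-w_a)^2\\
&\geqslant x(u_a-w_a)-\tfrac12x^2. \qedhere
\end{align*}
\end{proof}

\section{Regret analysis}\label{sec:regret}

The last hypothesis of \cite{CC2026} is a bound on the second moment of the observed signal.

\begin{assumption}\label{ass:moment}
For some $V<\infty$ and all $t\geqslant1$, $\E\big[\hIF_{t-1}(\mathsf R_t)^2\mid\mathcal F_{t-1}\big]\leqslant V$ almost surely.
\end{assumption}

Parts (i) and (ii) of the next statement are, respectively, Theorems 1 and 2 of \cite{CC2026}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:if} to \ref{ass:moment} hold, and run Algorithm~\ref{alg:ascent} with deterministic step sizes $\eta_1\geqslant\eta_2\geqslant\dots>0$. Then, for every $T\geqslant1$,
\begin{equation}\label{eq:main}
\E[\mathsf{Reg}_\gamma(T)]\leqslant\frac{D_{\max}}{\eta_T}+\frac{V}{2\gamma^2}\sum_{t=1}^T\eta_t+2\sum_{t=1}^T\E\big[\|\bB_t\|_\infty\big].
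\end{equation}
In particular:
\begin{enumerate}
\item[(i)] Let $\eta_t\equiv\eta$ and $\varepsilon>0$. If $\frac1T\sum_{t=1}^T\E[\|\bB_t\|_\infty]<\varepsilon/4$, $\eta<\gamma^2\varepsilon/(2V)$ and $T>4D_{\max}/(\eta\varepsilon)$, then $\E[\mathsf{Reg}_\gamma(T)]/T<\varepsilon$.
\item[(ii)] If $\eta_t=\eta_0/\sqrt t$, then
\[
\E[\mathsf{Reg}_\gamma(T)]\leqslant\Big(\frac{D_{\max}}{\eta_0}+\frac{\eta_0V}{\gamma^2}\Big)\sqrt T+2\sum_{t=1}^T\E\big[\|\bB_t\|_\infty\big].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ maximize $U$ on $\Delta_\gamma$, and put $\mathsf S_t=D_{\max}-\KL(u\|\mathsf w_t)\in[0,D_{\max}]$. By \eqref{eq:update}, Lemma~\ref{lem:step} applies in round $t$ with $a=\mathsf A_t$ and $x=\eta_t\mathsf X_t$. Dividing by $\eta_t$ and summing,
\begin{equation}\label{eq:path}
\sum_{t=1}^T\Big(\mathsf X_t(u_{\mathsf A_t}-\mathsf w_{t,\mathsf A_t})-\frac{\eta_t}{2}\mathsf X_t^2\Big)
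\leqslant\sum_{t=1}^T\frac{\mathsf S_{t+1}-\mathsf S_t}{\eta_t}
\leqslant\frac{\mathsf S_{T+1}}{\eta_T}\leqslant\frac{D_{\max}}{\eta_T}.
\end{equation}
The second inequality holds because the step sizes do not increase, so that each of $\mathsf S_1,\dots,\mathsf S_T$ has a nonpositive coefficient in the sum.

Since $\mathsf w_{t,\mathsf A_t}\geqslant\gamma$, we have $\E[\mathsf X_t^2]\leqslant V/\gamma^2$, and all terms of \eqref{eq:path} are integrable. The probability of playing an arm cancels the denominator of $\mathsf X_t$, so
\begin{align*}
\E\big[\mathsf X_t(u_{\mathsf A_t}-\mathsf w_{t,\mathsf A_t})\mid\mathcal F_{t-1}\big]
=\sum_{k=1}^K\mathsf M_{t,k}(u_k-\mathsf w_{t,k})
&=\langle\mathbf g(\mathsf w_t)+\bB_t,\,u-\mathsf w_t\rangle\\
&\geqslant U^\star_\gamma-U(\mathsf w_t)-2\|\bB_t\|_\infty .
\end{align*}
Here the second equality is \eqref{eq:bias} with $\langle\mathbf 1,u-\mathsf w_t\rangle=0$, and the inequality is \eqref{eq:tangent} with $\sum_k|u_k-\mathsf w_{t,k}|\leqslant2$. Taking expectations in \eqref{eq:path} proves \eqref{eq:main}.

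In case (i), the three terms on the right of \eqref{eq:main} are smaller than $\varepsilon T/4$, $\varepsilon T/4$ and $\varepsilon T/2$. In case (ii), use $\sum_{t=1}^Tt^{-1/2}\leqslant2\sqrt T$.
\end{proof}

The tuned bound and the guarantee for the averaged weights follow as in \cite{CC2026}.

\begin{corollary}\label{cor:tuned}
In Theorem~\ref{thm:main}(ii), let $V,D_{\max}>0$ and $\eta_0=\gamma\sqrt{D_{\max}/V}$. Then
\[
T\,\E\Big[U^\star_\gamma-U\Big(\frac1T\sum_{t=1}^T\mathsf w_t\Big)\Big]
\leqslant\E[\mathsf{Reg}_\gamma(T)]
\leqslant\frac{2}{\gamma}\sqrt{VD_{\max}T}+2\sum_{t=1}^T\E\big[\|\bB_t\|_\infty\big].
\]
\end{corollary}

\begin{proof}
The first inequality is the concavity of $U$. For the second, substitute the value of $\eta_0$.
\end{proof}

\section{Bias control by counting pulls}\label{sec:bias}

Theorem~\ref{thm:main} holds for any estimator. For the plug-in estimator, an auxiliary argument in \cite[Section 7]{CC2026} bounds the bias round by round with Azuma's inequality. Only the sum of the biases enters the regret, and it can be bounded by charging each round to the pull made in that round. This device is standard for optimistic bandit algorithms; for concave objectives see \cite{AgrawalDevanur2014,BerthetPerchet2017}.

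Without changing the law of the process, we may draw in advance an infinite iid sample from each $P^k$, independently across arms, and reveal its $n$-th term at the $n$-th pull of arm $k$ \cite[Section 4.6]{LS2020}. Let $\mathsf Q_{k,n}$ be the empirical law of the first $n$ terms, and let $\mathsf Q_{k,0}$ be a fixed default law. Let $\mathsf N_{t,k}$ be the number of pulls of arm $k$ in the first $t$ rounds. Assuming that $\IF$ is also defined at empirical mixtures, the plug-in estimator and its error are
\[
\hIF_{t-1}=\IF[\widehat{\mathsf P}_t],\qquad
\mathsf E_t=\hIF_{t-1}-\IF[P^{\mathsf w_t}],\qquad\text{where}\quad
\widehat{\mathsf P}_t=\sum_{k=1}^K\mathsf w_{t,k}\,\mathsf Q_{k,\mathsf N_{t-1,k}} .
\]
The following hypothesis collects Assumptions 4 to 6 of \cite{CC2026}.

\begin{assumption}\label{ass:plugin}
There are a distance $d$ between probability laws and finite constants $p\geqslant1$, $L$ and $C_d$ such that $d^p$ is jointly convex and, for all $k$ and all $t,n\geqslant1$,
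\[
\|\mathsf E_t\|_{L^2(P^k)}\leqslant L\,d(\widehat{\mathsf P}_t,P^{\mathsf w_t})\ \text{ a.s.},\qquad
\E\big[d(\mathsf Q_{k,n},P^k)\big]\leqslant C_d/\sqrt n .
\]
\end{assumption}

\begin{proposition}\label{prop:bias}
Let Assumptions~\ref{ass:if} and \ref{ass:plugin} hold, and put $d_0=\max_kd(\mathsf Q_{k,0},P^k)$. Then Algorithm~\ref{alg:ascent} with the plug-in estimator satisfies, for every $T\geqslant1$,
\[
\sum_{t=1}^T\E\big[\|\bB_t\|_\infty\big]\leqslant2LK\gamma^{1/p-1}\big(d_0+2C_d\sqrt T\big).
\]
\end{proposition}

\begin{proof}
Write $\mathsf d_{t,k}=d(\mathsf Q_{k,\mathsf N_{t-1,k}},P^k)$. By \eqref{eq:bias}, $\mathsf B_{t,k}=\int\mathsf E_t\,dP^k-\int\mathsf E_t\,dP^{\mathsf w_t}$, so that $\|\bB_t\|_\infty\leqslant2L\,d(\widehat{\mathsf P}_t,P^{\mathsf w_t})$. Joint convexity and $\mathsf w_{t,k}\geqslant\gamma$ give
\[
d(\widehat{\mathsf P}_t,P^{\mathsf w_t})
\leqslant\Big(\sum_{k=1}^K\mathsf w_{t,k}\mathsf d_{t,k}^p\Big)^{1/p}
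\leqslant\sum_{k=1}^K\mathsf w_{t,k}^{1/p}\mathsf d_{t,k}
\leqslant\gamma^{1/p-1}\,\E\big[\mathsf d_{t,\mathsf A_t}\mid\mathcal F_{t-1}\big].
\]
The pairs $(\mathsf A_t,\mathsf N_{t-1,\mathsf A_t})$, $1\leqslant t\leqslant T$, are distinct. Hence
\[
\sum_{t=1}^T\mathsf d_{t,\mathsf A_t}\leqslant\sum_{k=1}^K\sum_{n=0}^{T-1}d(\mathsf Q_{k,n},P^k),
\]
and the right side has expectation at most $K(d_0+2C_d\sqrt T)$.
\end{proof}

Under Assumptions~\ref{ass:if} to \ref{ass:plugin}, the plug-in algorithm with $\eta_t=\eta_0/\sqrt t$ therefore has expected regret $O(\sqrt T)$.

\begin{remark}
The auxiliary bound stated in \cite[Section 7]{CC2026} is $16LC_d\sqrt{T/\gamma}$. Ours has the same order in $T$ but a different constant, and we do not claim theirs. Their derivation treats the rewards of an arm as iid given its number of pulls, which can fail under adaptive sampling, and it does not cover arms that have not yet been pulled. Neither issue arises above, since the empirical rate is used only at deterministic sample sizes.
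\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

Once the update is written as \eqref{eq:update}, the regret bounds of \cite{CC2026} rest on one first-order condition and one scalar Taylor bound. The proof of Theorem~\ref{thm:main} is unchanged if $\Delta_\gamma$ is replaced by any nonempty closed convex subset of it, and it uses Assumption~\ref{ass:moment} only through unconditional second moments.

The proof also shows what the stronger classical tools would add. Pinsker's inequality gives $\KL(v\|w)\geqslant2(v_a-w_a)^2$. Using it in Lemma~\ref{lem:step} turns $x^2/2$ into $x^2/8$, and so divides the middle term of \eqref{eq:main} by four. The theorem as stated does not require this gain.

\begin{thebibliography}{99}

\bibitem{AgrawalDevanur2014}
S.~Agrawal and N.~R. Devanur.
Bandits with concave rewards and convex knapsacks.
In \emph{ACM Conference on Economics and Computation}, 2014. arXiv:1402.5758.

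\bibitem{Auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{BeckTeboulle2003}
A.~Beck and M.~Teboulle.
Mirror descent and nonlinear projected subgradient methods for convex optimization.
\emph{Operations Research Letters}, 31(3):167--175, 2003.

\bibitem{BerthetPerchet2017}
Q.~Berthet and V.~Perchet.
Fast rates for bandit optimization with upper-confidence Frank-Wolfe.
In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1702.06917.

\bibitem{CC2026}
M.~Carrasco and A.~Cholaquidis.
Concave statistical utility maximization bandits via influence-function gradients.
arXiv:2604.22140, 2026.

\bibitem{Cassel2023}
A.~Cassel, S.~Mannor, and A.~Zeevi.
A general framework for bandit problems beyond cumulative objectives.
\emph{Mathematics of Operations Research}, 48(4), 2023.

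\bibitem{CBL2006}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{HerbsterWarmuth2001}
M.~Herbster and M.~K. Warmuth.
Tracking the best linear predictor.
\emph{Journal of Machine Learning Research}, 1:281--309, 2001.

\bibitem{Hoeven2018}
D.~van der Hoeven, T.~van Erven, and W.~Kot{\l}owski.
The many faces of exponential weights in online learning.
In \emph{Conference on Learning Theory}, 2018. arXiv:1802.07543.

\bibitem{Hu2016}
X.~Hu, Prashanth L.~A., A.~Gy\"orgy, and C.~Szepesv\'ari.
(Bandit) convex optimization with biased noisy gradient oracles.
In \emph{Artificial Intelligence and Statistics}, 2016. arXiv:1609.07087.

\bibitem{LS2020}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem{Orabona2019}
F.~Orabona.
A modern introduction to online learning.
arXiv:1912.13213, 2019.

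\bibitem{ZimmertSeldin2021}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits.
\emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1807.07623.

\bibitem{Zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}, 2003.

\end{thebibliography}

\end{document}
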